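# Hidden Block Adaptation (HBA)

Claude

*Autonomous unpublished manuscript*

## Global Minimization of Analytic Functions with Small Hidden Blocks, at Polylogarithmic Cost Outside Their Quadratic Part

### Abstract

We study sums of nonconvex functions on mutually orthogonal blocks of $\mathbb R^d$. The blocks have dimension at most a constant $k$, and they are unknown and arbitrarily rotated. We show that gradients, linear combinations and Gaussian vectors suffice to run any Boolean program inside all detectably nonquadratic components at once, without locating them. The key is that second differences of the gradient, inserted into a central polynomial, produce blockwise dot products.

Two consequences follow for analytic blocks with normalized derivative bounds and a radius of analyticity comparable to the search radius. If every block is $\tau$-far from having a quadratic summand, an $\varepsilon$-global minimizer is found with high probability using $C_k\log^{O(k)}(d/\varepsilon\tau)$ gradients. The best earlier bound we know is polynomial in $d/\varepsilon$. Without the condition on quadratic summands, polylogarithmic preprocessing gives a point from which Nesterov's method approaches the global minimum at its convex rate, up to $\varepsilon$ and for a prescribed number of steps. The method is randomized, needs high precision gradients, and has very large constants.

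**Keywords:** global optimization; first order methods; rotated separable functions; oracle complexity; central polynomials.

## 1 Introduction

First order optimizers are often tested on multimodal functions in thousands of dimensions. Graia's HEGA [9] is a recent example. It combines elementwise scaling with a secant estimate built from dot products, and it is reported to lead standard baselines from $d=5$ to $d=10{,}000$. More than half of its test functions are sums of one variable terms, on which an elementwise rule treats $d$ small problems in parallel.

A rotation removes this advantage. Elementwise operations then act in the wrong basis, and a dot product merges all the small problems into one number. The usual remedy is to recover the rotation from Hessians, at a cost of $d$ gradients each.

The discussion in [9] names block structure and richer secant information as two routes to fast progress in many directions at once. We show that the second yields the first. The mixed secant

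$$\nabla f(a+hu+hv)-\nabla f(a+hu)-\nabla f(a+hv)+\nabla f(a)\approx h^2\,\nabla^3f(a)[u,v]$$

is a bilinear operation that respects the hidden blocks. From it we build dot products, then bits and logic gates, separately in every nonquadratic component. Each gradient evaluation advances all these computations together. We call the resulting method Hidden Block Adaptation (HBA).

For blocks of bounded dimension we prove three main results.

- **Simulation (Theorem 4).** Under bounds on four derivatives, any program can be run on all components whose nonlinearity is visible at a given set of probe points. The overhead is the number of probes times a polylogarithm.
- **Polylogarithmic global minimization (Theorem 5).** For analytic blocks without a quadratic summand, the cost is polylogarithmic in the dimension, the accuracy, the barrier heights and the degeneracy. It is polynomial in the ratio of the search radius to the radius of analyticity.
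- **Nesterov's rate without convexity (Theorem 7).** For analytic blocks that may have quadratic summands, preprocessing of the same cost leaves only a convex quadratic problem, up to a small error.

In summary, on this class the quadratic part is the only obstruction to polylogarithmic complexity. Exponentially many local minima do not prevent it.

## 2 Related Work

Rotating a separable benchmark is a standard way to make it harder [19]. Leng, Zheng and Wu [13] proposed rotated quartic double wells as candidates for quantum advantage. The closest work to ours is that of Herman et al. [10]. For rotated functions with blocks of constant size, they give a classical algorithm that recovers the rotation from Hessians and uses $O((d/\varepsilon)^c)$ first order queries. Their regularity assumptions differ from ours. Fiedler and Roith [7] also recover hidden separability by sampling Hessians, and gradient iteration [2] finds hidden directions one at a time. HBA never computes the blocks.

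Some methods already act on hidden coordinates without knowing them. Altschuler and Parrilo [1] obtain the accelerated rate for strongly convex separable functions by random step sizes. Langevin dynamics also decouples over hidden blocks, but its relaxation time is exponential in the ratio of barrier height to temperature [11].

Our tools come from several areas. The view of symmetric 3-tensors as algebras appears in [4], and random elements are used to decompose matrix algebras in [15]. Central polynomials are due to Formanek [8] and Razmyslov [17]. We use the Newton–Schulz map $2s-s^2$, McWeeny's purification map $3s^2-2s^3$ [14], and von Neumann's idea of restoring a signal after each gate [22]. To our knowledge, these have not previously been combined to compute through a gradient oracle.

## 3 Preliminaries and Notation

Vector norms are Euclidean, and derivatives carry the operator norm. The starting point is $0$. We write $C$ for absolute constants and $C_k$ for constants depending only on $k$. Gaussian means standard Gaussian.

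### 3.1 Problem Setting and Assumptions

**Assumption 1 (Hidden blocks).** There is an orthogonal decomposition $\mathbb R^d=\bigoplus_bV_b$ with $\dim V_b\le k$ and $f(x)=\sum_b\varphi_b(x_b)$, where $x_b$ is the projection of $x$ onto $V_b$.

**Assumption 2 (Analytic blocks).** The function $f$ has a global minimizer $x^*$ with $\|x_b^*\|\le\rho$ for all $b$. There are $M>0$ and $\omega\ge1/\rho$ such that

$$\|\nabla^p\varphi_b(x)\|\le M\omega^p\,p!\;e^{\omega\|x\|}\qquad(p\ge1,\ x\in V_b).$$

**Assumption 3 (No quadratic summand).** There is $\tau>0$ such that for every block, every unit $u\in V_b$ and every $\lambda\in\mathbb R$,

$$\max_{x\in V_b,\ \|x\|\le\rho}\|\nabla^2\varphi_b(x)u-\lambda u\|\ge\tau .$$

For analytic blocks, such a $\tau$ exists unless some $\varphi_b$ is a polynomial of degree at most two in $\langle u,x\rangle$ plus a function on $u^\perp$.

The method knows the numerical parameters of the assumptions in use. It does not know the $V_b$ or the $\varphi_b$. We put $f^*=f(x^*)$ and define the window

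$$\Omega=\{x:\|x_b\|\le7\sqrt k\,\rho\ \text{ for all }b\}.$$

### 3.2 Algorithmic Quantities

A *blind method* produces a sequence of vectors by three operations:

- draw a Gaussian vector;
- form a linear combination of two earlier vectors, with possibly random coefficients that do not depend on $f$;
- evaluate $\nabla f$ at an earlier vector.

It has *tolerance* $\eta$ if its guarantee survives an error of norm $\eta$ after every operation. Errors may depend on anything except future random draws.

A *refinement* is an orthogonal decomposition $\mathbb R^d=Z\oplus\bigoplus_cW_c$ in which each *component* $W_c$ lies in a block. Thus $Z=\bigoplus_b(Z\cap V_b)$. We write $x_c$ for the projection onto $W_c$. A *frame* for a component of dimension $n$ is a linear isometry $E_c:\mathbb R^n\to W_c$ together with a scale $\lambda_c\in[1,2]$.

A *program* $\mathcal P_n$ is a fixed sequence of NAND gates and gradient calls, starting from the constant bits 0 and 1. It runs in lockstep on all components of dimension $n$, each with its own bits. At a gradient call, component $c$ supplies a fixed point vector $t_c\in[-1,1]^n$. It receives an approximation of

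$$\lambda_c^{-1}E_c^\top\nabla f(x),\qquad x=\sum_{\dim W_{c'}=n}\lambda_{c'}E_{c'}t_{c'}. \tag{1}$$

The output of the program is a point of the same form as $x$.

## 4 The HBA Optimizer

Fix probe points $a_1,\dots,a_K$ and put $m=k^3$. With Gaussian coefficients $\gamma_{jl}$ and a normalizing number $N$, let

$$H=N^{-1}\nabla^2f(0),\qquad T_j=N^{-1}\sum_{l=1}^K\gamma_{jl}\nabla^3f(a_l)\quad(j\le m). \tag{2}$$

Finite differences apply these to vectors using $O(K)$ gradients.

Consider first blocks of dimension two. For $2\times2$ matrices, the expression

$$[X_1,X_2][X_3,X_4]+[X_3,X_4][X_1,X_2]$$

is always a multiple of the identity. Build $X_1,X_2,X_3$ from (2), and let $X_4$ be the matrix $T_1[u]$. Applied to $y$, the expression multiplies each block of $y$ by a scalar that is linear in that block of $u$. This operation and its adjoint have the form

$$P(u,y)=\sum_c\langle w_c,u_c\rangle\,y_c,\qquad Q(y,z)=\sum_c\langle y_c,z_c\rangle\,w_c, \tag{3}$$

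with unknown vectors $w_c$. Central polynomials give the same in every dimension.

We say that $u$ *encodes* the number $\langle w_c,u_c\rangle$ in component $c$. Then $P$ multiplies encoded numbers, and $Q$ turns blockwise dot products into encoded numbers. If $w_c$ is too small to use, the component is nearly decomposable or nearly quadratic. It is then passed to a later stage or left in $Z$.

**Algorithm 1: Hidden Block Adaptation (HBA)**

**Inputs:** $k$, probes $a_1,\dots,a_K$, programs $\mathcal P_1,\dots,\mathcal P_k$, precision parameter $B$.

**Init:** draw the coefficients in (2).

**for** $n=k,k-1,\dots,1$ **do**

1. Form $P,Q$ for dimension $n$, projecting out earlier components (Lemma 11).
2. Compute a vector that encodes 1 in the usable components and 0 elsewhere. Use it to build bits and frames (Lemma 12).
3. Run $\mathcal P_n$ and call its output $x^{(n)}$.

**return** $\hat x=\sum_nx^{(n)}$.

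## 5 Theoretical Results

We state the simulation theorem first and then its consequences. The proofs are in the appendix.

### 5.1 Simultaneous Simulation

**Theorem 4 (Simulation in hidden blocks).** *Let $f\in C^4$ satisfy Assumption 1, and take $\rho=1$ in $\Omega$. Fix $K\ge1$ probes and programs of length at most $S$. Let $B\ge\max\{C_k,d,K,S,1/\delta\}$ bound the derivatives of $f$ of orders one to four on $\Omega$ and within distance 1 of each probe.*

*Then HBA is a blind method with tolerance $B^{-C_k}$ that uses at most $C_kKS\log^CB$ operations. With probability at least $1-\delta$, there is a refinement with frames for which the following hold.*

*(i) Let $u,v,w$ be unit vectors, each lying in $Z$ or in one component. Then $|\nabla^2f(0)[u,v]|\le1/B$ unless $u,v$ lie in the same summand. Also $|\nabla^3f(a_l)[u,v,w]|\le1/B$ for every $l$, unless $u,v,w$ lie in the same component $W_c$.*

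*(ii) Every NAND gate is evaluated correctly on every component, and every call (1) is answered within $1/B$. The point $\hat x$ is within $1/B$ of the sum of the program outputs.*

Part (i) says that, as far as the probes can tell, the components do not interact and $f$ is quadratic on $Z$.

### 5.2 Global Minimization at Polylogarithmic Cost

Under Assumption 2, fix $\Theta\ge\max\{3,\ d,\ 1/\delta,\ \omega\rho,\ M/\varepsilon\}$ and put

$$\ell=\omega\rho\,\log\Theta .$$

**Theorem 5 (Global minimization).** *Let Assumptions 1, 2 and 3 hold, and let $\Theta\ge M/(\tau\rho^2)$. With Gaussian probes and suitable programs, HBA uses at most $C_k\ell^{Ck}$ operations, and $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\delta$.*

The error $\varepsilon$ is the total over all blocks. No gap between local minima is assumed, and the minimizer need not be isolated. For polynomials, the search radius also enters only logarithmically.

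**Corollary 6 (Polynomial blocks).** *Let Assumptions 1 and 3 hold with $\rho\ge1$, and let $f$ have a global minimizer of norm at most $\rho$. Suppose each $\varphi_b$ is a polynomial of degree at most $D$, with coefficients bounded by $M_0$ in orthonormal coordinates. Then an $\varepsilon$-global minimizer is found with probability at least $1-\delta$ using*

$$C_{k,D}\,\log^{Ck}\big(3+d+\rho+1/\delta+M_0/\varepsilon+M_0/\tau\big)$$

*gradients.*

### 5.3 Nesterov's Rate without Convexity

Starting from $z_0=y_0=\hat x$, run Nesterov's method [16] on $f$ itself:

$$z_{t+1}=y_t-\tfrac1L\nabla f(y_t),\qquad y_{t+1}=z_{t+1}+\tfrac t{t+3}(z_{t+1}-z_t). \tag{4}$$

**Theorem 7 (Accelerated global rate).** *Let Assumptions 1 and 2 hold, with $\|\nabla^2f\|\le L$ on $\Omega$. Fix $T$, and let $\Theta\ge\max\{T,M/(L\rho^2)\}$. Using at most $C_k\ell^{Ck}$ operations, HBA finds $\hat x$ such that, with probability at least $1-\delta$,*

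$$f(z_t)-f^*\le\frac{2L\|x^*\|^2}{(t+1)^2}+\varepsilon\qquad(1\le t\le T).$$

Convex quadratics with a minimizer satisfy Assumptions 1 and 2 with $k=1$ and $\omega\rho=1$. On these, in high dimension, even randomized methods cannot improve the order $t^{-2}$ [20]. Lower bounds of order at least $\sqrt\kappa$ for condition number $\kappa$ already hold in dimension polynomial in $\kappa$ [6]. Assumption 3 therefore cannot be dropped from Theorem 5.

### 5.4 Oblique Blocks and the Need for Randomness

**Corollary 8 (Oblique blocks).** *Suppose $f$ separates along a direct sum of subspaces of dimension at most $k$, not necessarily orthogonal. Suppose $G=\nabla^2f(0)$ has spectrum in a known interval $[1,\chi]$. Then $\tilde f(y)=f(G^{-1/2}y)$ satisfies Assumption 1. If $\tilde f$ satisfies the other hypotheses of Theorem 5 or 7, with $\Theta\ge\chi$, that theorem's method can be run on $\tilde f$ using $C_k\sqrt\chi\,\ell$ exact gradients of $f$ per operation.*

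**Proposition 9 (Randomness is necessary).** *Fix a deterministic method that makes at most $d-2$ value and gradient queries. It has error 1 on some function satisfying the hypotheses of Theorem 7 with $k=\rho=\omega=\|x^*\|=1$ and with $M,L$ absolute constants.*

## 6 Implementation Details

Apart from the gradient evaluation itself, each operation takes $O(d)$ arithmetic steps. The preprocessing in Theorems 5 and 7 therefore uses at most $C_k\,d\,\ell^{Ck}$ time and memory.

After normalizing $\rho=M=1$, all vectors in a successful run have norm at most $e^{C_k\ell}$, and the tolerance is $e^{-C_k\ell}$. Thus $C_k\ell$ bits per entry suffice, for both arithmetic and gradients.

The constants $C_k$ include the size of a central polynomial and a Łojasiewicz exponent. We have not estimated them, and we report no experiments.

## 7 Benchmark Examples

Corollary 6 covers every rotation of the Styblinski–Tang function, of a sum of copies of a quartic double well as in [13], and of a sum of $k$-dimensional Rosenbrock functions on disjoint variables. None of these blocks has a quadratic summand. If $\rho$ exceeds the distance to the minimizer by 1, then $\tau$ can be taken independent of $d$ and of the starting point.

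For a rotated Rastrigin function, draw the starting point uniformly from the standard box. Hoeffding's inequality gives $\rho=O(\sqrt{\log(d/\delta)})$ with probability $1-\delta$. Theorem 5 applies with $\omega=2\pi$ and $M=O(\rho)$.

In each case, from a start in the standard box, the number of gradients is polylogarithmic in $d/(\varepsilon\delta)$.

## 8 Discussion and Future Work

A rotation of $\mathbb R^d$ has $d(d-1)/2$ degrees of freedom. When $k$ and $\omega\rho$ are bounded, HBA sees only a near linear number of gradient entries, yet it computes as if it knew the nonquadratic components.

The results have clear limits. The optimization theorems use analyticity, gradient noise above the tolerance is not covered, and the blocks may not overlap. The chained Rosenbrock function is therefore outside the class. The optimal dependence on $k$, sharp rates under finite smoothness, and oblique blocks without a positive definite Hessian remain open.

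## Appendix: Proofs of Theoretical Results

Implicit constants, including the exponents in $B^{O(1)}$, depend only on $k$. An event is *typical* if, given the past, it fails with probability at most $B^{-6}$. Typically, a Gaussian scalar or vector has norm at most $B$. Typically, a Gaussian matrix with at most $k^3$ rows, and no more columns than rows, has least singular value at least $B^{-O(1)}$. Each argument uses at most $B^4$ typical events, and we work on their intersection.

We use four published results.

- **Central polynomials [8, 17].** For every $n$ there is a multilinear noncommutative polynomial $c_n(X_1,\dots,X_r)$, $r\ge1$, whose values on real $n\times n$ matrices are scalar matrices and are not all zero.
- **Łojasiewicz inequality [3].** If a polynomial $F$ has a zero in a compact semialgebraic set $\mathcal K$, there are $C',\alpha>0$ with $\operatorname{dist}(x,\mathcal K\cap F^{-1}(0))\le C'|F(x)|^{\alpha/2}$ on $\mathcal K$.
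- **Anticoncentration [5].** A nonzero polynomial $q$ of degree at most $D$ in Gaussian variables satisfies $\Pr\big(|q|\le s(\mathbb Eq^2)^{1/2}\big)\le CDs^{1/D}$.
- **Markov inequality [12].** On a Euclidean ball of radius $s$, a polynomial $\pi$ of degree at most $p$ satisfies $\max\|\nabla\pi\|\le(p^2/s)\max|\pi|$.

### A. Blockwise dot products

A *system* on a Euclidean space is a tuple $\mathbf t=(H,T_1,\dots,T_m)$ of a symmetric matrix and symmetric trilinear forms. Its norm is the largest of their Frobenius norms. Define the symmetric matrix $T[u]$ by $\langle T[u]v,w\rangle=T(u,v,w)$.

A system *splits* along an orthogonal decomposition if $H$ preserves each summand and each $T_j$ vanishes whenever two arguments lie in different summands. It is *irreducible* if it has no nontrivial splitting. Let $\mathfrak A$ be the unital algebra generated by $H$ and all $T_j[u]$. A subspace $W$ is $\mathfrak A$-invariant exactly when the system splits along $W\oplus W^\perp$.

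**Lemma 10.** *If a system on $W$ is irreducible and $\dim W\ge2$, then some $T_j\ne0$ and $\mathfrak A=\operatorname{End}(W)$.*

*Proof.* If all $T_j$ vanished, an eigenvector of $H$ would give a splitting. Fix $T=T_j\neq0$.

The commutant of $\mathfrak A$ is closed under transposition. Its symmetric elements are scalar, since their eigenspaces are invariant. If $J$ is a skew element, then

$$T(Ju,v,w)=\langle JT[v]u,w\rangle=-T(u,v,Jw).$$

So moving $J$ between any two slots changes the sign. Three moves return it to the first slot, which gives $T(Ju,v,w)=0$ identically. Hence $J$ is not invertible. Its kernel is invariant, so $J=0$.

The commutant is therefore $\mathbb R$, and the double centralizer theorem gives the claim. □

**Lemma 11.** *For each $n\le k$ there are bilinear expressions $P,Q$, depending on Gaussian parameters $\sigma$, that use $O(1)$ applications of $H$ and the $T_j$. They act separately on the summands of any splitting. Both vanish on summands of dimension less than $n$. On a summand of dimension $n$,*

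$$P(u,y)=\langle w,u\rangle y,\qquad Q(y,z)=\langle y,z\rangle w$$

*for some vector $w$.*

*There is also $\alpha=\alpha(k)>0$ with the following property. If the system on that summand has norm at most 1, it is typically within $B^{O(1)}\|w\|^\alpha$ of a system of norm at most 1 that is reducible if $n\ge2$, and has all $T_j=0$ if $n=1$.*

*Proof.* Draw Gaussian vectors $\zeta_1,\dots,\zeta_k$. Consider all words of length $0,\dots,k^2$ in the letters $H$ and $T_j[\zeta_i]$. Let $X_1,\dots,X_{r+1}$ be linear combinations of these words, and let $\bar T$ be a linear combination of the $T_j$, all with independent Gaussian coefficients. These draws form $\sigma$. Set

$$P(u,y)=c_n\big(X_1,\dots,X_{r-1},\,X_r\bar T[u]X_{r+1}\big)\,y .$$

Every factor respects every splitting. In dimension $n$, the matrix applied to $y$ is scalar and linear in $u$, which defines $w$. In smaller dimension it is zero, because padding the matrices with zeros produces a scalar matrix with a zero diagonal entry.

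Let $Q(y,\cdot)$ be the adjoint of $P(\cdot,y)$, so that it has the stated form. Each term of $P(u,y)$ can be written $Y\bar T[u]Y'y=Y\bar T[Y'y]u$, with adjoint $z\mapsto\bar T[Y'y]Y^\top z$. The matrix $Y^\top$ is obtained by reversing words, so $Q$ can also be evaluated.

Identify the summand isometrically with $\mathbb R^n$. Then $w$ is a polynomial in $(\mathbf t,\sigma)$, and $F(\mathbf t)=\mathbb E_\sigma\|w\|^2$ is a polynomial in $\mathbf t$.

Suppose $\mathbf t$ is irreducible and some $T_j\ne0$. Choose the $\zeta_i$ to span $\mathbb R^n$. The span of the words grows strictly with their length until it equals $\mathfrak A$. By Lemma 10, or trivially if $n=1$, the $X_i$ can therefore be arbitrary matrices. Choose $\bar T[u]\ne0$. The products $X_r\bar T[u]X_{r+1}$ span all matrices, and $c_n$ is multilinear and nonzero. Thus $w\ne0$ for some $\sigma$, and $F(\mathbf t)>0$.

It follows that every zero of $F$ is reducible if $n\geq 2$, and has all $T_j=0$ if $n=1$. Anticoncentration for $\|w\|^2$ shows that typically $F(\mathbf t)\le B^{O(1)}\|w\|^2$. Apply the Łojasiewicz inequality on the set of systems of norm at most 1. □

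### B. Programs from dot products

**Lemma 12.** *There is $A=A(k)$ with the following property. Let $B\ge\max\{C_k,d,S\}$. Let $\mathbb R^d=Y\oplus\bigoplus_cW_c$ be orthogonal, with $\dim W_c=n\le k$, and let $w_c\in W_c$ have norm at most 1. Suppose the maps (3) can be evaluated with error $\nu=B^{-A}$ on inputs of norm at most $B^A$, and other operations have error at most $\nu$.*

*With probability at least $1-B^{-2}$, a setup procedure determines a set of active components with frames. This set includes every $c$ with $\|w_c\|\ge1/B$. A given sequence of $S$ of the following instructions is then executed on the active components.*

*(a) Apply a NAND gate.*

*(b) Given $t_c\in[-1,1]^n$ in bits, form $\sum_c\lambda_cE_ct_c$ within $1/B$.*

*(c) Given $y$ with $\|y\|\le B$, obtain $\lambda_c^{-1}E_c^\top y$ in bits, within $1/B$.*

*The setup and each instruction use at most $C_k\log^CB$ evaluations and operations. After the setup, one evaluation of $P$ projects any $y$ with $\|y\|\le B$ onto the active components, within $1/B$.*

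*Proof.* All exponents written $O(1)$ below are independent of $A$. Call an error *negligible* if it is at most $\nu B^{O(1)}$. We choose $A$ last, so that all inputs are in range and negligible errors are below every required accuracy. We treat $Y$ as a component with $w=0$.

*Step 1: rounding.* Let $B\le U\le B^{O(1)}$. Suppose $\|u\|\le U$ and $u$ encodes numbers in $[-\frac18,\frac98]$. Multiply $u$ by a uniform random scalar in $[1-\frac1{4U},1+\frac1{4U}]$. Typically every encoded number is now at least $B^{-O(1)}$ away from $\frac12$. Numbers that were at least $1/U$ away have not changed side.

Now repeat

$$u\leftarrow3P(u,u)-2P(u,P(u,u))$$

for $O(\log B)$ steps. Up to $O(\nu)$, a step multiplies $u_c$ by $3s-2s^2$, where $s$ is the encoded number. It therefore replaces $s$ by $\psi(s)=3s^2-2s^3$. We have

$$\psi(\tfrac12+x)=\tfrac12+\tfrac32x-2x^3,\qquad\psi(1-s)=1-\psi(s),\qquad|\psi(s)|\le\tfrac72s^2\ \text{ for }|s|\le\tfrac14 .$$

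While $|s-\frac12|\le\frac14$, this distance grows by a factor of at least $\frac54$ per step. Afterwards $s$ converges quadratically to 0 or 1, until the distance is $O(\nu)$.

The result $\mathrm{Round}(u)$ thus encodes numbers within $O(\nu+2^{-B})$ of $\{0,1\}$, and this is $O(\nu)$ for $B\ge C_k$. Each multiplier has modulus at most $\frac98$, so the result has norm at most $B^{O(1)}$.

*Step 2: the unit.* For Gaussian $\zeta$, the vector $u=Q(\zeta,\zeta)/B^2$ encodes $s=\|w_c\|^2\|\zeta_c\|^2/B^2$. Typically $s\in[0,1]$, and $s\ge B^{-O(1)}$ whenever $\|w_c\|\ge1/B$.

Repeat $u\leftarrow2u-P(u,u)$ for $J$ steps. Without errors, the encoded number becomes $1-(1-s)^{2^J}$. For some $J=O(\log B)$, it exceeds $0.9$ whenever $\|w_c\|\ge1/B$. Norms and errors in encoded numbers grow by a factor of at most 3 per step, plus $O(\nu)$. So the errors are negligible and $\|u\|\le B^{O(1)}$.

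Put $v=\mathrm{Round}(u)$ and $e=P(v,v)$. Call $c$ *active* if it was rounded to 1. On active components $e$ encodes $1+O(\nu)$, and elsewhere $e$ is negligible. Hence $P(e,y)$ is the required projection. Since $\|e\|\le B^{O(1)}$, every active component has

$$\mu_c:=\|w_c\|^2\ge B^{-O(1)} .$$

*Step 3: bits.* Represent bits $\beta_c$ by a vector that, up to negligible error, equals $\beta_ce_c$ on active components and zero elsewhere. The map $\mathrm{Clean}(u)=P(\mathrm{Round}(u),e)$ returns such a vector. Its error bound does not depend on the error in its input, so errors do not accumulate. The NAND of $u$ and $v$ is $\mathrm{Clean}(e-P(u,v))$. This proves (a).

*Step 4: writing and reading.* Let $t_c$ be fixed point numbers of size at most $B^{O(1)}$, held in bits. A linear combination of the bit vectors gives $[t]=\sum_ct_ce_c$. Then $P([t],y)=\sum_ct_cy_c$ up to negligible error, with the sum over active components.

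To read, let $\|y\|,\|z\|\le U$, where $U\le B^{O(1)}$ is a power of two, and let $|t_c|\le U^2$. The vector

$$\tfrac12e+\frac{Q(y,z)-[t]}{16U^2}$$

encodes $\frac12+(\mu_c\langle y_c,z_c\rangle-t_c)/(16U^2)$ on active components, up to negligible error. Elsewhere it encodes numbers of modulus below $\frac18$.

Cleaning this vector compares $\mu_c\langle y_c,z_c\rangle$ with $t_c$. The answer is correct unless the two are within a prescribed margin $B^{-O(1)}$, and it is a valid bit in either case. Bisection therefore reads $\mu_c\langle y_c,z_c\rangle$ to any prescribed accuracy $B^{-O(1)}$ with $O(\log B)$ comparisons.

*Step 5: frames.* Read and average $\mu_c\|\zeta_c\|^2/n$ over $O(\log B)$ Gaussian vectors. Typically the result $\hat\mu_c$ lies in $[\mu_c/2,2\mu_c]$. Put $\lambda_c^2=2\hat\mu_c/\mu_c\in[1,4]$. Dividing a reading by $2\hat\mu_c$ now gives the inner product $\lambda_c^{-2}\langle y_c,z_c\rangle$.

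Draw $n$ more Gaussian vectors and read their Gram matrix in this inner product. Its eigenvalues typically lie between $B^{-O(1)}$ and $B^{O(1)}$. A Boolean circuit of size $C_k\log^CB$ therefore computes the Gram–Schmidt coefficients to any prescribed accuracy $B^{-O(1)}$.

Writing with these coefficients produces the columns of $\lambda_cE_c$ to such an accuracy, for some isometry $E_c$. Writing with these columns gives (b), and reading against them gives (c). □

### C. Proof of Theorem 4

Let $\mathbf t$ be the system (2). Choose $N=B^{O(1)}$ so that typically its restriction to each block has norm at most 1.

*Step 1: the random combinations retain every probe.* Fix a block, and let $\mathsf M$ be the matrix whose $K$ rows are the tensors $\nabla^3\varphi_b((a_l)_b)$. Its rank is at most $m$. If it is nonzero, let the columns of $\mathsf U$ be an orthonormal basis of its column space.

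With $\Gamma=(\gamma_{jl})$, the matrix $\Gamma\mathsf U$ is Gaussian, and

$$\mathsf M=\mathsf U(\Gamma\mathsf U)^+\,\Gamma\mathsf M .$$

So typically, on each block, every $\nabla^3f(a_l)$ is a combination of the $T_j$ with coefficients at most $B^{O(1)}$.

*Step 2: descending through the dimensions.* Put $B_n=B^{a^n}$, where $a=a(k)$ is large. We maintain the following invariant before stage $n$.

> There is a system $\mathbf t_n$ within $\theta_n$ of $\mathbf t$. It splits along the components already activated and further summands of dimension at most $n$. Every summand lies in a block and carries a system of norm at most 1.

For $n=k$, take $\mathbf t_k=\mathbf t$, $\theta_k=0$, and the blocks as summands.

At stage $n$, draw fresh parameters $\sigma$. Consider the expressions of Lemma 11 for $\mathbf t_n$, with the activated components projected out of their inputs. After division by a fixed $B^{O(1)}$, they typically have the form (3) with $\|w_c\|\le1$. Here $c$ ranges over the remaining summands of dimension $n$.

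The method evaluates these expressions using $\mathbf t$, finite differences, and the approximate projections from earlier stages. The expressions are polynomials of bounded degree. On inputs of norm at most $B_n^A$, replacing $\mathbf t_n$ and the projections therefore changes them by at most

$$B^{O(1)}B_n^{2A}\,(\theta_n+B_{n+1}^{-1}). \tag{5}$$

A mixed difference with step $h$ has error $O\big(hB\|u\|\|v\|(\|u\|+\|v\|)+B\eta/h^2\big)$, and a similar bound holds for $H$. Choose $h$, and then $\eta$, to be small enough powers of $1/B$. Their contribution is then at most $\frac12B_n^{-A}$ at every stage.

Provided (5) is also at most $\frac12B_n^{-A}$, Lemma 12 applies with parameter $B_n$. Each summand left inactive has $\|w_c\|<1/B_n$. Replace the system on it by the nearby system from Lemma 11, and split it if $n\ge2$. This restores the invariant with

$$\theta_{n-1}\le\theta_n+B^{O(1)}B_n^{-\alpha}.$$

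By induction, $\theta_n\le B^{O(1)}B_{n+1}^{-\alpha}$, with an exponent independent of $a$. Since $B_{n+1}=B_n^a$, a large enough $a$ makes (5) as small as required.

*Step 3: conclusion.* Let $Z$ be the sum of the lines left inactive at stage 1. The system $\mathbf t_0$ splits along the resulting refinement, and its trilinear forms vanish on $Z$. Since $\theta_0\le B^{O(1)-a\alpha}$, Step 1 gives (i) for large $a$.

A gradient call consists of instruction (b), one gradient evaluation, and instruction (c). Its error is $O(B/B_n)\le1/B$. The output is formed by (b). This gives (ii).

Each evaluation of $P$ or $Q$ uses $O(K)$ operations and $O(1)$ evaluations from earlier stages, hence $C_kK$ operations in all. The total failure probability is at most $(k+1)B^{-2}\le\delta$. □

### D. Proof of Theorem 5

Rescale so that $\rho=M=1$. Then $\omega\ge1$ and $\Theta\le e^\ell$. On the ball of radius $7\sqrt k+1$ in each block,

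$$\|\nabla^p\varphi_b\|\le e^{O(\ell)}\omega^pp!. \tag{6}$$

For a refinement, let $\Pi$ be the projection onto $Z$, and define the decoupled function

$$\hat f(x)=f(0)+\langle\nabla f(0),\Pi x\rangle+\tfrac12\nabla^2f(0)[\Pi x,\Pi x]+\sum_c\big(f(x_c)-f(0)\big).$$

In the next two lemmas, constants may also depend on $a_1$ and $a_0$, respectively.

**Lemma 13 (From probes to the window).** *Let $\theta_1=e^{-a_1\ell}$ for a constant $a_1>0$. Take $K=O(\ell^{3k+1})$ Gaussian probes and $B=e^{O(\ell)}$, with large enough constants. With probability at least $1-\delta/2$, the derivative hypothesis of Theorem 4 holds, and its conclusion (i) implies that $f-\hat f$ and its first two derivatives are at most $\theta_1$ on $\Omega$.*

*Proof.* Let $p=O(\ell)$ be large, and put $s=1/(4\omega)$. The Gaussian density is bounded below on the ball of radius $7\sqrt k+2$ in each block. A covering argument and a union bound show that, with probability $1-\delta/2$, two properties hold in every block:

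- each point of the ball of radius $7\sqrt k+1$ is within $s/(8p^2)$ of a projected probe;
- all projected probes have norm $O(\sqrt{\log\Theta})$.

The second property and Assumption 2 give the derivative hypothesis.

Let $g=\nabla^3\varphi_b(\cdot)[u,v,w]$, where $u,v,w\in V_b$ form a triple to which (i) applies. Fix $x\in V_b$ with $\|x\|\le7\sqrt k$, and let $\pi$ be the Taylor polynomial of $g$ at $x$ of degree $p-1$. By (6), on the ball of radius $s$ about $x$,

$$|g-\pi|\le\xi:=e^{O(\ell)}(p+3)^34^{-p}.$$

This ball contains a projected probe within $s/(4p^2)$ of a maximizer of $|\pi|$. The Markov inequality gives $\frac34\max|\pi|\le B^{-1}+\xi$. Hence $|g(x)|\le2(B^{-1}+\xi)$.

Now take $x\in\Omega$ and integrate these third derivative bounds.

- If $u,v$ lie in different summands, or both lie in $Z$, integrate from $0$ to $x$. This compares $\nabla^2f(x)[u,v]$ with $\nabla^2f(0)[u,v]$, which is small in the first case by (i).
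- If $u,v\in W_c$, integrate from $x_c$ to $x$. The direction $x-x_c$ has no part in $W_c$.

Thus $\|\nabla^2f-\nabla^2\hat f\|=O(B^{-1}+\xi)$ on $\Omega$. The two functions agree to first order at $0$, and $\Omega$ is convex with diameter $O(\sqrt d)$. Integrating twice, with $p$ and $B$ large enough, proves the claim. □

**Lemma 14 (Solving the components).** *Let $\theta=e^{-a_0\ell}$ for a constant $a_0>0$. With $O(\ell^{Ck})$ operations and probability at least $1-\delta$, HBA achieves the following. The function $f-\hat f$ and its first two derivatives are at most $\theta$ on $\Omega$. The output $\hat x$ is within $\theta$ of a point $\bar x\in Z^\perp$ with $\|\bar x_b\|\le2\sqrt k$. The point $x^\circ=\bar x+\Pi x^*$ satisfies*

$$f(x^\circ)\le f^*+(d+2)\theta. \tag{7}$$

*Proof.* Use Lemma 13, with $\theta_1\le\theta$ chosen below and $B\ge1/\theta_1$. Apply Theorem 4 with failure probability $\delta/2$. Define

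$$g_c(t)=\lambda_c^{-2}\big(f(\lambda_cE_ct)-f(0)\big),\qquad t\in[-1,1]^n .$$

Every point in (1) lies in $\Omega$. So a gradient call returns $\nabla g_c(t_c)$ within $2\theta_1$, whatever the other components request. Also $\|\nabla^pg_c\|\le e^{O(\ell)}(2\omega)^pp!$.

The program divides the cube into $O(\omega^k)$ dyadic cells of diameter at most $2^{-k-2}/\omega$. On each cell it interpolates the partial derivatives of $g_c$ on an equispaced tensor grid of degree $q$, where $q$ is a power of two. The Lebesgue constant is at most $2^{kq}$. Comparison with a Taylor polynomial bounds the interpolation error by

$$e^{O(\ell)}(q+2)2^{-q}+2^{kq+1}\theta_1 .$$

Choose $q=O(\ell)$, and then $\theta_1$, to make this at most $\theta/(32k)$. Integrate the interpolants from the origin, one coordinate at a time. This gives on each cell a rational polynomial of degree $O(\ell)$ that is within $\theta/32$ of $g_c$.

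Feasibility of $O(k)$ polynomial inequalities of degree $D$ in $k$ variables can be decided in $(kD)^{Ck}$ bit operations times a fixed polynomial in the coefficient length [18]. Bisecting first on the value and then on the coordinates therefore yields a fixed point vector $t_c$ with $g_c(t_c)\le\min g_c+\theta/4$. A computation of this length has a Boolean circuit of polynomially related size, so $S=O(\ell^{Ck})$. Theorem 4 gives the operation count.

Put $\bar x=\sum_c\lambda_cE_ct_c$. Since $\|x_c^*\|\le1\le\lambda_c\le2$, we have $f(\bar x_c)\le f(x_c^*)+\theta$. Thus $\hat f(x^\circ)\le\hat f(x^*)+d\theta$. Both points lie in $\Omega$, and (7) follows. □

*Proof of Theorem 5.* Choose $a_0$ large, so that in particular $\theta<\tau$. Suppose $Z\cap V_b\ne0$ for some $b$. The Hessian of $\hat f$ preserves this subspace and is constant on it. A unit eigenvector $u$ there, with eigenvalue $\lambda$, satisfies $\|\nabla^2f(x)u-\lambda u\|\le\theta$ throughout $\Omega$. This contradicts Assumption 3.

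Hence $Z=0$ and $x^\circ=\bar x$. By (6) and (7), $f(\hat x)-f^*\le e^{O(\ell)}\theta\le\varepsilon$. □

### E. Proof of Theorem 7

Apply Lemma 14. Below, the constants in $e^{O(\ell)}$ do not depend on $a_0$, and $T,1/L\le e^\ell$.

*Step 1: a convex quadratic model.* Put $\xi=(d+2)\theta$. By (7), $f(x^\circ\pm\xi^{1/3}v)\ge f(x^\circ)-\xi$ for every unit vector $v$. Taylor's theorem gives

$$\|\nabla f(x^\circ)\|\le e^{O(\ell)}\theta^{1/3},\qquad\nabla^2f(x^\circ)\succeq-e^{O(\ell)}\theta^{1/3}I .$$

Obtain $\mathsf A$ from $\nabla^2\hat f(x^\circ)$ by clipping its eigenvalues to $[0,L]$. This changes the matrix by at most $e^{O(\ell)}\theta^{1/3}$, and $\mathsf A$ preserves $Z$ and every block. Let $q(x)=\frac12\langle\mathsf A(x-x^\circ),x-x^\circ\rangle$.

The function $\hat f$ is decoupled and exactly quadratic on $Z$. So for $x\in\Omega$,

$$\|\nabla f(x)-\nabla q(x)\|\le e^{O(\ell)}\big(\theta^{1/3}+\|(I-\Pi)(x-x^\circ)\|^2\big). \tag{8}$$

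For $x\in\Omega\cap(x^\circ+Z)$ we also have

$$f(x)\le f^*+q(x)+e^{O(\ell)}\theta^{1/3}. \tag{9}$$

Let $\bar z_t,\bar y_t$ be the iterates of (4) for $q$, started at $\bar x$. They stay in $x^\circ+Z$. The standard bound for this iteration on convex $L$-smooth functions [16, 21] gives

$$q(\bar z_t)\le\frac{2L\|\bar x-x^\circ\|^2}{(t+1)^2}\le\frac{2L\|x^*\|^2}{(t+1)^2}. \tag{10}$$

*Step 2: stability.* Work in an eigendirection of $\mathsf A/L$ with eigenvalue $r\in[0,1]$, centered at $x^\circ$. A step is $z^+=(1-r)y$, and direct expansion gives

$$r(z^+)^2+(z^+-z)^2=rz^2+(y-z)^2-r\big[(z-y)^2+r(1-r)y^2\big].$$

The momentum lies in $[0,1]$, so the energy $rz_t^2+(z_t-z_{t-1})^2$ never increases.

From rest, this gives $|z_t|\le|z_0|$ and $|y_t|\le3|z_0|$; when $r=0$ the iterates are constant. The model iterates therefore have block norms at most $2\sqrt k+4$, and their unit neighborhoods lie in $\Omega$.

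A unit error in one step creates energy at most 2 in the error recursion. It thus changes later iterates by $O(T)$. By linearity, errors of size $\beta$ at the start and in every step change the iterates by $O(T^2\beta)$.

*Step 3: comparison.* Let $\Delta_t$ be the largest distance between the true and model iterates up to time $t$. While $\Delta_t\le1$, inequality (8) and Step 2 give

$$\Delta_{t+1}\le e^{O(\ell)}\big(\theta^{1/3}+\Delta_t^2\big).$$

This remains true if each step has an additional error of size $\theta$. For large $a_0$, induction yields $\Delta_T\le e^{O(\ell)}\theta^{1/3}$. Combining this with (6), (9) and (10), and taking $a_0$ large enough, proves the theorem. □

### F. Remaining proofs

*Proof of Corollary 6.* For $p\le D$,

$$\|\nabla^p\varphi_b(x)\|\le C_{k,D}M_0(1+\|x\|)^{D-p}\le C'_{k,D}M_0\,\rho^{D-p}e^{\|x\|/\rho},$$

and higher derivatives vanish. Apply Theorem 5 with $\omega=1/\rho$ and $M=C'_{k,D}M_0\rho^D$. □

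*Proof of Corollary 8.* Mixed second derivatives between different blocks vanish, so the subspaces $G^{1/2}V_b$ are mutually orthogonal. They are blocks for $\tilde f$, and

$$\nabla\tilde f(y)=G^{-1/2}\nabla f(G^{-1/2}y).$$

The Chebyshev expansion of $t^{-1/2}$ on $[1,\chi]$ reaches relative accuracy $e^{-O(\ell)}$ at degree $O(\sqrt\chi\,\ell)$. Each product with $G$ is one finite difference of gradients, which can be made as accurate as needed. The remaining error lies within the tolerance of both methods. □

*Proof of Proposition 9.* Run the method on the zero function. Its queries and its output span at most $d-1$ dimensions, so some unit vector $u$ is orthogonal to all of them. Let

$$f(x)=3\langle u,x\rangle^4-4\langle u,x\rangle^3 .$$

This function satisfies the stated hypotheses with $x^*=u$ and $f^*=-1$. Its value and gradient vanish on $u^\perp$. The method therefore makes the same queries and returns the same point, where $f=0$. □
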